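\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\newtheorem*{restated}{Theorem \ref{thm:main}}

\title{Layerwise Systematic Scan:\\ A Short Proof of the Comparison Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo, Kara and Zhang proved that, for a bipartite distribution, the layerwise alternating scan has relaxation time at most that of the random-update Gibbs sampler.
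We give a shorter proof.
A single update cannot change both a function of the first side and a function of the second, so the product of their increments is zero.
Averaging this identity and applying the Cauchy--Schwarz inequality gives the theorem.
The argument ignores how updates are chosen and performed, so it compares the scan with every chain, reversible or not, that preserves the target and changes one side at a time.
We also record the optimal constant for the Gibbs sampler.
\end{abstract}

\maketitle

\section{Introduction}

A Gibbs sampler repeatedly redraws one variable from its conditional distribution given the others.
The variable may be chosen at random, which suits the analysis, or according to a fixed order, which suits the hardware.
The two rules can have mixing times that differ by polynomial factors \citep{HDMR16}, so a guarantee for one does not automatically hold for the other.

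Restricted and Deep Boltzmann Machines are \emph{bipartite}: their variables split into two sides, and fixing either side makes the variables of the other independent.
Such models are usually sampled by the \emph{alternating scan}, an epoch of which redraws the whole first side and then the whole second side.
\citet{GKZ18} showed that spectral guarantees for random updates transfer to this scan.

\subsection{Main results}
Our purpose is to give a simpler proof of their theorem.

\begin{theorem}[{\bf Main Theorem}; \citealp{GKZ18}]\label{thm:main}
  Let $\pi$ be a bipartite distribution whose random-update Gibbs sampler is ergodic.
  Then the alternating scan is ergodic, and its relaxation time, counted in epochs, is at most that of the random-update sampler, counted in single steps.
\end{theorem}

The idea fits in one line.
Suppose that $f$ depends only on the first side and $g$ only on the second.
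If one random update takes $X$ to $Y$, then at least one side has not moved, and so
\begin{align}\label{eqn:zero}
  \bigl(f(X)-f(Y)\bigr)\bigl(g(X)-g(Y)\bigr)=0.
\end{align}
The expectation of \eqref{eqn:zero} bounds the correlation between the two sides, and this correlation is exactly what survives an epoch of the scan.

The paper contains the following results.
\begin{enumerate}
  \item In Section~\ref{sec:proof}, we prove Theorem~\ref{thm:main} for the lazy and non-lazy samplers at once.
    The comparison uses two facts about a random update: it preserves $\pi$, and it leaves one side unchanged.
    It therefore holds for every chain with these two properties (Lemma~\ref{lem:compare}).
  \item In Section~\ref{sec:constant}, which the main proof does not need, we show that the bound for the lazy Gibbs sampler improves by a factor of $4$ unless a single epoch already samples exactly.
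    This factor is optimal.
    Here we adapt a known argument for two-component samplers.
\end{enumerate}

\section{Related Work}\label{sec:related}

The closest work is the original proof of \citet{GKZ18}, which is also the simplest earlier proof that we know.
It writes both samplers in terms of single-site operators, and shows that these are self-adjoint, idempotent, of norm one, and commuting within each side.
It then splits the random-update kernel into two parts and shows that each is absorbed by one half of the scan.
Hence a random update can be inserted in the middle of an epoch without effect.
The resulting factorizations of the scan and of its adjoint give the bound.

That argument is already elementary, and ours is related to it: for a reversible chain, the expectation of \eqref{eqn:zero} is the bilinear form of their insertion identity.
What we save is the operator algebra leading to it.
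Since \eqref{eqn:zero} holds for each individual transition, the comparison needs no single-site operators, no splitting of the kernel, and no commutation or absorption relations.

Both of our ingredients are classical.
The description of a two-block Gibbs sampler by conditional expectations, and its link with maximal correlation, can be found in \citet{LWK94}.
The expected product of two increments is twice the symmetric Dirichlet form.
Its vanishing for functions of disjoint sets of variables is a familiar feature of single-site dynamics, used for instance in covariance estimates for particle systems \citep[Chapter~I]{Lig85}.
Our contribution is the observation that these two facts suffice.

Another route passes through the chain that redraws a randomly chosen \emph{side}.
\citet{BCSV18} relate the alternating scan to this block dynamics on the lattice.
\citet{QJ22} determine the exact relation between the convergence rates of the two chains.
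They point out that, when the sides are chosen with equal probability, it also follows from the formula of \citet{DT76} for the norm of a sum of two projections; see also \citet{Qin22}.
To reach Theorem~\ref{thm:main} in this way, one needs both a result on two blocks and a further comparison of block updates with single-site updates.

For arbitrary distributions and scan orders, \citet{CLM25} and \citet{GM24} compare spectral gaps, and the latter show that the worst-case loss per epoch is linear in the number of variables.
\citet{BR26} give a bound that is quadratic in the maximum interaction degree.
It is much stronger than Theorem~\ref{thm:main} on sparse graphs, but does not imply it on dense ones.

\section{Preliminaries on Markov Chains}

Let $\pi$ be a distribution with finite support $\Omega$.
To avoid trivialities, assume $|\Omega|\ge2$.
Let $P$ be a transition matrix on $\Omega$ with stationary distribution $\pi$.
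Its time reversal is $P^*(\sigma,\tau)=\pi(\tau)P(\tau,\sigma)/\pi(\sigma)$.
The chain is \emph{reversible} if $P=P^*$, and \emph{ergodic} if it is irreducible and aperiodic.

For real functions on $\Omega$, write
\begin{align*}
  Pf(\sigma)=\sum_{\tau\in\Omega}P(\sigma,\tau)f(\tau),\qquad
  \inner{f,g}=\E_\pi[fg],\qquad \norm{f}=\inner{f,f}^{1/2}.
\end{align*}
Then $P^*$ is the adjoint of $P$, and both preserve the space $H=\{f:\E_\pi f=0\}$.
We recall that a conditional expectation under $\pi$ is an orthogonal projection and preserves the mean.

\subsection{Operator norms and the relaxation time}
For reversible $P$, the \emph{spectral gap} $\lambda(P)$ is one minus the largest modulus of an eigenvalue of $P$ on $H$, and the \emph{relaxation time} is $T_{rel}(P)=1/\lambda(P)$.
For general $P$, \citet{GKZ18} use the reversibilization $PP^*$ of \citet{Fill91} and set $T_{rel}(P)=1/\bigl(1-\sqrt{1-\lambda(PP^*)}\bigr)$.
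The norm of an operator is its largest singular value, so both definitions say that
\begin{align}\label{eqn:trel}
  T_{rel}(P)=\frac{1}{1-\rho(P)},\qquad\text{where}\qquad
  \rho(P):=\max_{u\in H,\ \norm{u}=1}\norm{Pu}\le 1.
\end{align}
If $P$ is reversible and ergodic, then $1$ is a simple eigenvalue and all others lie in $(-1,1)$ \citep[Lemma~12.1]{LPW09}.
Thus $\rho(P)<1$ in that case.

\section{Alternating Scan}\label{sec:AS}

Let $V$ be a set of $n$ variables with values in a finite set $S$, and let $\pi$ be a distribution on $S^V$ with support $\Omega$.
To \emph{update} $x\in V$ is to redraw it from $\pi$ conditioned on the current values of all other variables.

The \emph{random-update sampler} $P_{RU}$ stays put with probability $1/2$, and otherwise updates a uniformly random variable.
Its non-lazy version always performs the update.
Both are reversible with respect to $\pi$.
Indeed, if $C\subseteq\Omega$ is the set of configurations with given values outside $x$, then updating $x$ takes $\sigma\in C$ to $\tau\in C$ with probability $\pi(\tau)/\pi(C)$, and $\pi(\sigma)\pi(\tau)/\pi(C)$ is symmetric in $\sigma$ and $\tau$.

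\begin{definition}
  The distribution $\pi$ is \emph{bipartite}, with sides $V_1$ and $V_2$, if $V=V_1\sqcup V_2$ and the variables of each side are mutually independent given any feasible assignment to the other side.
\end{definition}

Write $\sigma_i$ for the restriction of $\sigma$ to $V_i$.
One step, or epoch, of the \emph{alternating-scan sampler} $P_{AS}$ updates the variables of $V_1$ in a fixed order, and then those of $V_2$.
In this notation the theorem reads as follows.

\begin{restated}
  If $\pi$ is bipartite and $P_{RU}$ is ergodic, then $P_{AS}$ is ergodic and
  \[T_{rel}(P_{AS})\le T_{rel}(P_{RU}).\]
  The same holds for the non-lazy version of $P_{RU}$.
\end{restated}

\subsection{Proof of the main theorem}\label{sec:proof}

By conditional independence, an update of $x\in V_1$ draws from the law of $x$ given $\sigma_2$ alone, and the product of these laws is $\pi(\cdot\mid\sigma_2)$.
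The same is true with the sides exchanged.
Hence $P_{AS}(\sigma,\tau)=\pi(\tau_1\mid\sigma_2)\,\pi(\tau_2\mid\tau_1)$, that is,
\begin{align}\label{eqn:scan}
  P_{AS}u=\E_\pi\bigl[\,\E_\pi[u\mid\sigma_1]\bigm|\sigma_2\bigr].
\end{align}
In particular $P_{AS}$ preserves means, so $\pi$ is stationary for it.

\begin{lemma}\label{lem:compare}
  Let $\pi$ be bipartite.
  Let $P$ be any transition matrix on $\Omega$ with stationary distribution $\pi$ such that $P(\sigma,\tau)>0$ implies $\sigma_1=\tau_1$ or $\sigma_2=\tau_2$.
  Then $\rho(P_{AS})\le\rho(P)$.
\end{lemma}

\begin{proof}
  Given $u\in H$, let $f=\E_\pi[u\mid\sigma_1]$ and $g=\E_\pi[f\mid\sigma_2]=P_{AS}u$.
  These are conditional expectations, so $f,g\in H$, $\norm{f}\le\norm{u}$, and $\inner{f,g}=\norm{g}^2$.

  Draw $X\sim\pi$ and then $Y\sim P(X,\cdot)$, so that $Y\sim\pi$ too.
  Since $X$ and $Y$ agree on one side, $f(X)=f(Y)$ or $g(X)=g(Y)$.
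  This gives \eqref{eqn:zero}, which expands to
  \begin{align*}
    f(X)g(X)+f(Y)g(Y)=f(X)g(Y)+f(Y)g(X).
  \end{align*}
  Taking expectations and applying the Cauchy--Schwarz inequality,
  \begin{align*}
    2\norm{g}^2=\inner{f,Pg}+\inner{Pf,g}\le 2\rho(P)\norm{f}\norm{g}.
  \end{align*}
  Therefore $\norm{P_{AS}u}=\norm{g}\le\rho(P)\norm{u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  A step of $P_{RU}$, lazy or not, changes at most one variable.
  Hence $\rho(P_{AS})\le\rho(P_{RU})<1$ by Lemma~\ref{lem:compare}, and \eqref{eqn:trel} gives the inequality.
  It also follows that $P_{AS}^tu\to0$ for every $u\in H$.
  Taking $u=\mathbf{1}_{\{\tau\}}-\pi(\tau)$ yields $P_{AS}^t(\sigma,\tau)\to\pi(\tau)>0$ for all $\sigma,\tau\in\Omega$, so $P_{AS}$ is irreducible and aperiodic.
\end{proof}

\begin{remark}
  The proof of Lemma~\ref{lem:compare} does not use the finiteness of $\Omega$.
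  With a supremum in the definition of $\rho$, it applies unchanged to square-integrable functions on a general state space, and so covers the extension to continuous variables noted by \citet{GKZ18}.
\end{remark}

\begin{remark}
  The insertion identity of the original proof can fail under the hypotheses of Lemma~\ref{lem:compare}.
  Let $\pi$ be uniform on pairs $(a,b)\in\{\pm1\}^2$, and let $P$ either stay put or move to $(b,-a)$, each with probability $1/2$.
  This move changes exactly one coordinate.
  For $u(a,b)=a$ we have $P_{AS}u=0$, whereas inserting $P$ between the two conditional expectations in \eqref{eqn:scan} gives $b/2$.
\end{remark}

\subsection{The optimal constant}\label{sec:constant}

If we do use the form of the Gibbs updates, the same two functions give the best constant.
Their sum is the test function used by \citet[Section~4.2]{QJ22} for two equally likely blocks.
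We apply it directly to single-site updates.

\begin{proposition}\label{prop:constant}
  If $\pi$ is bipartite and the lazy sampler $P_{RU}$ is ergodic, then
  \[T_{rel}(P_{AS})\le\max\bigl\{1,\ \tfrac14\,T_{rel}(P_{RU})\bigr\}.\]
  For the non-lazy sampler, the same holds with $\frac12$ in place of $\frac14$.
\end{proposition}

\begin{proof}
  Let $r=\rho(P_{AS})$.
  If $r=0$, then $T_{rel}(P_{AS})=1$.
  Otherwise, choose a unit vector $f\in H$ with $\norm{P_{AS}f}=r$.
  Replacing $f$ by $\E_\pi[f\mid\sigma_1]$ leaves $P_{AS}f$ unchanged, so by maximality it cannot decrease $\norm{f}$.
  Thus $f$ depends only on $\sigma_1$.
  The unit vector $g=\E_\pi[f\mid\sigma_2]/r$ depends only on $\sigma_2$, and $\inner{f,g}=r$.
  Hence $h=f+g\in H$ satisfies
  \[\inner{h,f}=\inner{h,g}=1+r\qquad\text{and}\qquad\norm{h}^2=2(1+r).\]

  The kernel $T_x$ that updates $x$ is the orthogonal projection onto the functions that do not depend on $x$.
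  Its range contains one of the unit vectors $f$ and $g$, so
  \[\inner{h,T_xh}=\norm{T_xh}^2\ge(1+r)^2=\frac{1+r}{2}\norm{h}^2.\]
  Averaging over $x$ shows that the non-lazy kernel $G=\frac1n\sum_xT_x$ has $1-\rho(G)\le(1-r)/2$, and that $P_{RU}=(I+G)/2$ has $1-\rho(P_{RU})\le(1-r)/4$.
  Now apply \eqref{eqn:trel}.
\end{proof}

The next example attains equality for every value of $T_{rel}(P_{AS})$ above $1$.

\begin{example}
  Let $\pi(a,b)=(1+rab)/4$ on $\{\pm1\}^2$, where $0<r<1$.
  Then $\E_\pi[a\mid b]=rb$ and $\E_\pi[b\mid a]=ra$.
  For $u\in H$ we get $P_{AS}u=r\inner{u,a}\,b$, so $T_{rel}(P_{AS})=1/(1-r)$.
  The functions $a+b$, $a-b$ and $ab-r$ form a basis of $H$.
  They are eigenfunctions of $G$, with eigenvalues $(1+r)/2$, $(1-r)/2$ and $0$.
  Hence $T_{rel}(G)=2/(1-r)$ and $T_{rel}(P_{RU})=4/(1-r)$.
\end{example}

\section{Bipartite Distributions in Machine Learning}

In a Deep Boltzmann Machine \citep{SH09}, interactions join only units in consecutive layers.
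The distribution is therefore bipartite, with the odd layers as one side and the even layers as the other.
A Restricted Boltzmann Machine is the case of two layers.

For these models, Lemma~\ref{lem:compare} bounds the relaxation time of the layerwise scan by that of any chain on $\Omega$ that preserves $\pi$ and modifies at most one layer per step.
Examples are single-site Metropolis chains, Metropolis--Hastings chains that use the current state to choose a unit, and block moves within a layer.
As in Theorem~\ref{thm:main}, an epoch of the scan is compared with one step of the other chain, regardless of their costs.

\section{Concluding Remarks}

The comparison theorem for bipartite distributions holds because a random update never moves both sides at once.
Our argument is still spectral, so passing to total variation mixing times costs a factor of order $\log(1/\min_{\sigma\in\Omega}\pi(\sigma))$, as it does in \citet{GKZ18}.
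We have not addressed their conjecture that this factor can be removed.

\end{document}
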